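# A Short Proof of the Clustered SVM Bound for Bounded Predictors and Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Gu and Han (2013) stated a generalization error bound for the clustered support vector machine (CSVM), which fits one linear classifier in each of $k$ clusters. They first bound the Rademacher complexity for a fixed clustering and then pay separately for the choice of clustering. Under their normalization, that every predictor in the norm-constrained class is bounded by one, we replace both steps by a comparison with the simple random walk. This proves their inequality, even with one term deleted, for every $[0,1]$-valued 1-Lipschitz loss and every cluster class of VC dimension at most $9k$. The original statement specifies neither the loss nor the VC dimension. We show that it fails for the zero-one loss, and for K-means clusters in high dimension. It also fails if the normalization is read as an extra constraint that cuts down the class. For that reading we prove a corrected inequality, under the same loss and VC assumptions, by one telescoping sum.

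## 1 Introduction

A CSVM splits the input space into $k$ clusters and fits a linear classifier on each, while a regularizer ties the $k$ weight vectors to a common one. The main theorem of Gu and Han [5, Theorem 6] asserts that, with probability at least $1-\delta$ over a sample of size $n$, every predictor $f$ in the CSVM class satisfies

$$
err(f)\le \widehat{err}(f)+\frac{3\sqrt B}{n}\sum_{l=1}^k\frac{\sqrt{n_l}}{n}\sqrt{\sum_{i=1}^{n_l}\|\mathbf x_i^l\|^2M^{-1}_{ll}}+15k\sqrt{\frac{\ln n}{n}}+3\sqrt{\frac{\ln(2/\delta)}{2n}}. \tag{1}
$$

Here $\mathbf x_1^l,\dots,\mathbf x_{n_l}^l$ are the examples in cluster $l$, the constant $B$ bounds the regularizer, and $\mathbf M$ is the matrix of the regularizer. They reach (1) through two intermediate results. Their Theorem 4 separates the choice of clusters from the choice of weights, and their Theorem 5 bounds the complexity of the weights when the clusters are fixed.

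In this paper, we prove (1) without either result. Gu and Han assume that all candidate predictors are bounded by one. This forces the feature vectors of each clustering into the unit ball. A randomly signed sum of such vectors has even moments no larger than those of the simple random walk. Hence the usual maximal inequality for finitely many sums applies directly. The argument proves (1) with its second term deleted, and for VC dimension $k$ it reduces the constant 15 to 5.

Three points about the statement need care.

- **The loss.** The quantity $err$ is not defined in [5]. We allow any $[0,1]$-valued 1-Lipschitz loss. With the zero-one loss on both sides, (1) is false.
- **The clusters.** Gu and Han appeal to the VC dimension of K-means without giving a value. The order $k\sqrt{\ln n/n}$ corresponds to VC dimension of order $k$, and we allow up to $9k$. For K-means in $\mathbb R^d$ with $d\le 27$, we need no such assumption. For K-means in unrestricted dimension, (1) is false.
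- **The normalization.** In [5] the class is a full norm ball whose members are bounded by one. One could instead take an arbitrary ball and keep only its bounded members. Then (1) is false. We prove a corrected bound for this wider setting, whose second term is the one given by Theorem 5 of [5].

Section 2 reviews related work. Section 3 states and proves the bounds, and the whole proof of (1) is in Sections 3.2 and 3.4. Section 4 gives the counterexamples, and Section 5 concludes.

## 2 Related Work

Three kinds of argument bear on (1).

The first treats each partition separately and then combines the results by concentration of measure. This is the route laid out by the statements in [5], whose main text does not include their proofs. Dekel and Shamir [3] had earlier analyzed piecewise predictors in a similar setting. The shortest version of this route that we know uses a lemma on the Rademacher complexity of a finite union, as in Maurer, Pontil and Romera-Paredes [8, Lemma 2] or Golowich, Rakhlin and Shamir [4, Lemma 7]. It needs a concentration inequality for the supremum over each member of the union, a bound on the expected maximum of those suprema, and a separate estimate of each mean. We need neither the concentration inequality nor the estimate of the means. The textbook Rademacher bound and Sauer's lemma are common to that route and ours.

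The second kind of argument uses covering numbers and chaining. Lauer [6] applies it to piecewise smooth regression. It covers more general local predictors, but is considerably longer.

The third kind was developed for other problems, and our tools come from it. Cortes, Mohri and Rostamizadeh [2] bound the complexity of learning with finitely many kernels by expanding even moments. Once partitions are viewed as kernels, their bound gives our Theorem 3 with a different constant. We use their expansion, but compare it with a scalar sum instead of estimating multinomial coefficients. Bounds on the hyperbolic cosine of a norm appear in Pinelis [10], and the maximal inequality is Massart's [7]. Our corrected bound uses the gradient descent inequality of Zinkevich [14] to replace a supremum by a martingale, as Rakhlin and Sridharan [11] do. None of these tools is new. Our contribution is the reduction showing that they suffice, together with the counterexamples.

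## 3 Clustered Support Vector Machine

Bold letters denote vectors and matrices. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm. We write $M^{-1}_{ll}$ for the $l$-th diagonal entry of $\mathbf M^{-1}$. The variables $\sigma_1,\dots,\sigma_n$ are independent uniform signs. As usual, suprema are assumed to be measurable.

### 3.1 The Model

Let $\mathcal X\subseteq\mathbb R^d$, and let $\mathcal G$ be a fixed class of $\{0,1\}$-valued functions on $\mathcal X$, the cluster indicators. A *partition* is a tuple $\mathbf g=(g_1,\dots,g_k)^\top$ of members of $\mathcal G$ with $\sum_l g_l=1$. Let $\mathcal P$ be a fixed nonempty set of partitions, for example all of them. The learner may choose from $\mathcal P$ after seeing the data.

**Definition 1.** *For $B>0$ and a positive definite $k\times k$ matrix $\mathbf M$ whose inverse has constant diagonal $\mu$, the CSVM class is*

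$$
\mathcal F=\Big\{\mathbf x\mapsto \mathbf g(\mathbf x)^\top\mathbf W^\top\mathbf x\ :\ \tfrac12\operatorname{tr}(\mathbf W\mathbf M\mathbf W^\top)\le B,\ \mathbf g\in\mathcal P\Big\},\qquad \mathbf W=[\mathbf w_1,\dots,\mathbf w_k].
$$

We leave $\mathbf M$ general because the two definitions of the class in [5] lead to different matrices.

- Minimizing the CSVM regularizer $\frac\lambda2\|\mathbf w\|^2+\frac12\sum_l\|\mathbf w_l-\mathbf w\|^2$ over $\mathbf w$ gives $\mathbf M=\mathbf I-\frac{1}{\lambda+k}\mathbf 1\mathbf 1^\top$. Its inverse is $\mathbf I+\frac1\lambda\mathbf 1\mathbf 1^\top$, so $\mu=1+1/\lambda$.
- The matrix printed in Definition 3 of [5] simplifies to $\frac{\lambda+2k-4}{\lambda+k}\mathbf I$. It is positive definite when $\lambda+2k>4$.

Definition 1 covers both.

Let $\phi(t,y)\in[0,1]$ be a loss that is 1-Lipschitz in $t$. For an i.i.d. sample $(\mathbf x_i,y_i)_{i\le n}$, put

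$$
err(f)=\mathbb E\,\phi(f(\mathbf x),y),\qquad \widehat{err}(f)=\frac1n\sum_{i=1}^n\phi(f(\mathbf x_i),y_i).
$$

The standard example is the ramp loss $\min\{1,\max\{0,1-yt\}\}$, for which $err(f)$ is at least the misclassification probability.

### 3.2 Relation to Learning with Several Kernels

Each partition defines a feature map. Put

$$
\mathbf u=\frac{\mathbf W\mathbf M^{1/2}}{\sqrt{2B}},\qquad \mathbf z_{\mathbf g}(\mathbf x)=\sqrt{2B}\;\mathbf x\,\mathbf g(\mathbf x)^\top\mathbf M^{-1/2}.
$$

Then $\langle\mathbf u,\mathbf z_{\mathbf g}(\mathbf x)\rangle=\mathbf g(\mathbf x)^\top\mathbf W^\top\mathbf x$, and the constraint on $\mathbf W$ becomes $\|\mathbf u\|\le1$. Since $\mathbf g(\mathbf x)$ is a coordinate vector,

$$
\mathcal F=\{\mathbf x\mapsto\langle\mathbf u,\mathbf z_{\mathbf g}(\mathbf x)\rangle:\|\mathbf u\|\le1,\ \mathbf g\in\mathcal P\},\qquad \|\mathbf z_{\mathbf g}(\mathbf x)\|^2=2B\mu\|\mathbf x\|^2. \tag{2}
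$$

Gu and Han use a similar change of variables to train the model. We use it for the analysis.

Let $N$ be the number of distinct sequences $(\mathbf g(\mathbf x_1),\dots,\mathbf g(\mathbf x_n))$ with $\mathbf g\in\mathcal P$. On the sample there are at most $N$ different feature maps, so we may let $\mathbf g$ range over $N$ representatives.

### 3.3 Generalization Error Bound

**Definition 2** ([1], in the form used in [5]). *The empirical Rademacher complexity of a class $\mathcal F'$ is*

$$
\hat R_n(\mathcal F')=\frac2n\,\mathbb E_\sigma\sup_{f\in\mathcal F'}\sum_{i=1}^n\sigma_if(\mathbf x_i).
$$

We first state two complexity bounds. Only the first is needed for (1).

**Theorem 3.** *If $|f|\le1$ on $\mathcal X$ for every $f\in\mathcal F$, then*

$$
\hat R_n(\mathcal F)\le\sqrt{\frac{8\ln(2N)}{n}}.
$$

**Theorem 4.** *If $\mathcal F'\subseteq\mathcal F$ is nonempty and $|f|\le1$ on $\mathcal X$ for every $f\in\mathcal F'$, then*

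$$
\hat R_n(\mathcal F')\le\frac2n\sqrt{2B\mu\sum_{i=1}^n\|\mathbf x_i\|^2}+\sqrt{\frac{8\ln N}{n}}.
$$

The main result follows from them.

**Theorem 5.** *Let $\phi$ be $[0,1]$-valued and 1-Lipschitz in its first argument. Let $\mathcal G$ have VC dimension at most $v$, where $v\ge1$, and fix $\delta\in(0,1)$.*

*(a) Suppose that $|f|\le1$ on $\mathcal X$ for every $f\in\mathcal F$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$
err(f)\le\widehat{err}(f)+5\sqrt{\frac{kv\ln n}{n}}+3\sqrt{\frac{\ln(2/\delta)}{2n}}.
$$

*In particular, if $v\le9k$, then (1) holds, even with its second term deleted.*

*(b) Let $B$ be arbitrary. With probability at least $1-\delta$, every $f\in\mathcal F$ with $|f|\le1$ on $\mathcal X$ satisfies*

$$
err(f)\le\widehat{err}(f)+\frac{3\sqrt B}{n}\sqrt{\sum_{l=1}^k\sum_{i=1}^{n_l}\|\mathbf x_i^l\|^2M^{-1}_{ll}}+4\sqrt{\frac{kv\ln n}{n}}+3\sqrt{\frac{\ln(2/\delta)}{2n}}.
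$$

For $v\le9k$, part (b) implies the bound that Theorems 4 and 5 of [5] give when they are inserted in the standard Rademacher bound. The second term of (1) is smaller than that of (b) by a factor of at least $\sqrt n$, by the Cauchy–Schwarz inequality. Gu and Han use its small size to explain the advantage of CSVM over a linear SVM. The bound does not support that explanation: the term is redundant in setting (a), and Section 4.1 shows that it is too small in setting (b).

### 3.4 Proof of the Original Bound

We cite two textbook facts.

**Rademacher bound.** For a fixed class $\mathcal L$ of $[0,1]$-valued functions, with probability at least $1-\delta$, the mean of every member is at most its sample mean plus $\hat R_n(\mathcal L)+3\sqrt{\ln(2/\delta)/(2n)}$ [9, Theorem 3.3]. Applying a 1-Lipschitz function in each coordinate does not increase $\hat R_n$ [13, Lemma 26.9]. So for a fixed $\mathcal F'\subseteq\mathcal F$, with probability at least $1-\delta$,

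$$
err(f)\le\widehat{err}(f)+\hat R_n(\mathcal F')+3\sqrt{\frac{\ln(2/\delta)}{2n}}\qquad\text{for all }f\in\mathcal F'. \tag{3}
$$

**Sauer's lemma** [12]. A class of VC dimension at most $v$ has at most $(n+1)^v$ restrictions to $n$ points.

We also use Massart's maximal inequality. If $Y_1,\dots,Y_N$ satisfy $\mathbb Ee^{tY_j}\le c\,e^{nt^2/2}$ for all $t>0$, where $c\ge1$, then

$$
\mathbb E\max_jY_j\le\sqrt{2n\ln(cN)}. \tag{4}
$$

Indeed, Jensen's inequality gives $e^{t\,\mathbb E\max_jY_j}\le\sum_j\mathbb Ee^{tY_j}\le cNe^{nt^2/2}$. Take logarithms and optimize over $t$.

**Proof of Theorem 3.** Fix $\mathbf g$, and write $\mathbf z_i=\mathbf z_{\mathbf g}(\mathbf x_i)$ and $\mathbf S_{\mathbf g}=\sum_i\sigma_i\mathbf z_i$. By (2) and the hypothesis,

$$
\|\mathbf z_i\|=\sup_{\|\mathbf u\|\le1}\langle\mathbf u,\mathbf z_i\rangle\le1.
$$

For every integer $p\ge0$,

$$
\mathbb E\|\mathbf S_{\mathbf g}\|^{2p}=\mathbb E\Big(\sum_{i,j}\sigma_i\sigma_j\langle\mathbf z_i,\mathbf z_j\rangle\Big)^p\le\mathbb E\Big(\sum_{i,j}\sigma_i\sigma_j\Big)^p=\mathbb E\Big(\sum_i\sigma_i\Big)^{2p}.
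$$

The inequality holds term by term after expanding the power: each product of signs has mean 0 or 1, and each product of inner products is at most 1. Summing the power series of $\cosh$ gives

$$
\mathbb Ee^{t\|\mathbf S_{\mathbf g}\|}\le2\,\mathbb E\cosh(t\|\mathbf S_{\mathbf g}\|)\le2\,\mathbb E\cosh\Big(t\sum_i\sigma_i\Big)=2(\cosh t)^n\le2e^{nt^2/2}.
$$

By (2), $\hat R_n(\mathcal F)=\frac2n\,\mathbb E\max_{\mathbf g}\|\mathbf S_{\mathbf g}\|$. Apply (4) with $c=2$. ∎

**Proof of Theorem 5(a).** For $n=1$ the last term exceeds one, so assume $n\ge2$. Sauer's lemma, applied to each of the $k$ cells, gives $N\le(n+1)^{kv}\le n^{2kv}$. Hence $2N\le n^{3kv}$, and Theorem 3 gives $\hat R_n(\mathcal F)\le\sqrt{24\,kv\ln n/n}$. Insert this in (3) and use $\sqrt{24}<5$. If $v\le9k$, then $5\sqrt{kv}\le15k$. ∎

This completes the proof of (1).

### 3.5 Proof of the Corrected Bound

In setting (b) the feature vectors can be long, so the comparison above is not available. Instead we replace the weights for each partition by a single sequence of gradient steps.

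**Proof of Theorem 4.** Let $T=2B\mu\sum_i\|\mathbf x_i\|^2$. The case $T=0$ is trivial, so put $\eta=T^{-1/2}$. Fix $\mathbf g$ and write $\mathbf z_i=\mathbf z_{\mathbf g}(\mathbf x_i)$, so that $\sum_i\|\mathbf z_i\|^2=T$ by (2). Every member of $\mathcal F'$ with this partition has its weight in the closed convex set

$$
U=\{\mathbf u:\|\mathbf u\|\le1,\ |\langle\mathbf u,\mathbf z_i\rangle|\le1\text{ for all }i\}.
$$

Let $\mathbf u_1=\mathbf 0$, and let $\mathbf u_{i+1}$ be the projection of $\mathbf u_i+\eta\sigma_i\mathbf z_i$ onto $U$. Projection does not increase the distance to any $\mathbf u\in U$, so

$$
\|\mathbf u_{i+1}-\mathbf u\|^2\le\|\mathbf u_i-\mathbf u\|^2-2\eta\sigma_i\langle\mathbf u-\mathbf u_i,\mathbf z_i\rangle+\eta^2\|\mathbf z_i\|^2.
$$

Summing over $i$ and using $\|\mathbf u\|\le1$ gives

$$
\sum_i\sigma_i\langle\mathbf u,\mathbf z_i\rangle\le\frac{1+\eta^2T}{2\eta}+Y_{\mathbf g}=\sqrt T+Y_{\mathbf g},\qquad Y_{\mathbf g}=\sum_i\sigma_i\langle\mathbf u_i,\mathbf z_i\rangle.
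$$

The variable $Y_{\mathbf g}$ does not depend on $\mathbf u$. Its $i$-th coefficient lies in $[-1,1]$ and depends only on $\sigma_1,\dots,\sigma_{i-1}$. Averaging over $\sigma_n,\dots,\sigma_1$ in turn gives $\mathbb Ee^{tY_{\mathbf g}}\le(\cosh t)^n\le e^{nt^2/2}$. By (4) with $c=1$,

$$
\hat R_n(\mathcal F')\le\frac2n\Big(\sqrt T+\sqrt{2n\ln N}\Big).\qquad∎
$$

**Proof of Theorem 5(b).** Again assume $n\ge2$. Apply (3) and Theorem 4 to the class of members of $\mathcal F$ that are bounded by one. Then use $N\le n^{2kv}$, $2\sqrt2<3$ and $M_{ll}^{-1}=\mu$. ∎

For K-means, the partitions can be counted directly.

**Corollary 6.** *Let $\mathcal P$ consist of the nearest-center partitions of $\mathcal X\subseteq\mathbb R^d$ with $k$ centers, ties going to the smallest index. Then both parts of Theorem 5 hold without the VC assumption, with the term containing $v$ replaced by $k\sqrt{8(d+1)\ln n/n}$. In particular, under the loss and boundedness assumptions of part (a), inequality (1) holds whenever $d\le27$.*

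*Proof.* Such a partition is determined by $k(k-1)/2$ comparisons of distances. Each comparison has the form $\mathbf a^\top\mathbf x+b\ge0$, and sets of this form have VC dimension at most $d+1$. For $n\ge2$, Sauer's lemma gives

$$
2N\le2(n+1)^{(d+1)k(k-1)/2}\le n^{(d+1)k^2}.
$$

Insert this in Theorems 3 and 4 and apply (3). Finally, $8\cdot28<15^2$. ∎

## 4 Synthetic Examples

We now justify the three cautions of Section 1. Throughout, $k=2$, $\lambda=1$, $\delta=1/2$, and the loss is the ramp loss unless stated otherwise. The examples work for both matrices of Section 3.1. These are $\mathbf I-\frac13\mathbf 1\mathbf 1^\top$, with $\mu=2$, and $\frac13\mathbf I$, with $\mu=3$.

The label $y$ is a uniform sign. An index $j$ is drawn uniformly from $\{1,\dots,n^3\}$, independently of $y$, and $\mathbf e_j$ is the $j$-th coordinate vector. The sampled indices are distinct with probability at least $1-1/(2n)$, and we work on this event. A fresh index is absent from the sample with probability at least $1-n^{-2}$.

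### 4.1 The Normalization and the Loss

Let $\mathbf x=\mathbf e_j$, and let $\mathcal G$ consist of the two constant functions, so that $v=1$. For $0<c\le1$, take $B=c^2n/3$ and

$$
\mathbf w_1=\mathbf w_2=c\sum_iy_i\mathbf e_{j_i}.
$$

Both matrices satisfy $\mathbf 1^\top\mathbf M\mathbf 1=2/3$. The resulting predictor $f$ therefore belongs to $\mathcal F$, and $|f|\le1$. It has margin $c$ on the sample and vanishes at unseen indices, so

$$
\widehat{err}(f)=1-c,\qquad err(f)\ge1-n^{-2}.
$$

The second term of (1) equals $3\sqrt{B\mu}/n\le3c/\sqrt n$.

For fixed $c$, the gap between the errors is at least $c-n^{-2}$, while the last three terms of (1) tend to zero. Thus (1) is false in setting (b). The second term of Theorem 5(b) is at most $3c$ here, so it cannot be improved in general by a factor greater than three.

Now take $c=(2n)^{-1/2}$. Then $2B\mu\le1$, so by (2) all of $\mathcal F$ is bounded by one. The sign of $f$ makes no training mistakes. Its true error is at least $1/2$, since $y$ is independent of $\mathbf x$. Thus (1) is false for the zero-one loss, even in setting (a).

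### 4.2 K-means in High Dimension

Let $n$ be odd, $\varepsilon=1/(2n)$, and $\mathbf x=(1,\varepsilon y,\mathbf e_j)$. Let $\mathcal P$ be as in Corollary 6. With probability $1-2^{1-n}$ both labels occur. Their counts $n_+$ and $n_-$ differ because $n$ is odd.

In a cluster of size $s\ge1$, the coordinates $\mathbf e_j$ contribute $s-1$ to the K-means cost. Every split into two nonempty clusters therefore costs $n-2$ plus the contribution of the coordinate $\varepsilon y$, and a single cluster costs at least $n-1$. So the unique optimal clustering separates the two labels.

Each training point has squared distance less than 1 from its own center and more than 1 from the other. A point with an unseen index has squared distances

$$
\varepsilon^2(y\mp1)^2+1+\frac1{n_\pm}
$$

from the two centers. Since $4\varepsilon^2=n^{-2}$ and $|1/n_+-1/n_-|\ge4n^{-2}$, this point is assigned to the larger cluster, whatever its label.

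Give the two clusters the weights $\mathbf w_\pm=\pm(\frac13,0,\dots,0)$, and put $B=\frac12\operatorname{tr}(\mathbf W\mathbf M\mathbf W^\top)$, which does not depend on the sample. For both matrices, $2B\mu\|\mathbf x\|^2\le\frac49(2+\varepsilon^2)\le1$, so all of $\mathcal F$ is bounded by one. However,

$$
\widehat{err}(f)=\frac23,\qquad err(f)\ge(1-n^{-2})\cdot\frac56.
$$

The last three terms of (1) again tend to zero, so (1) fails for large odd $n$. Some restriction on the clusters or the dimension is therefore necessary, even when K-means is solved exactly.

## 5 Conclusions and Future Work

For a CSVM class bounded by one, a $[0,1]$-valued 1-Lipschitz loss, and clusters of VC dimension at most $9k$, the bound of Gu and Han follows from one moment comparison and textbook facts. When only some members of the class are bounded, the second term must be enlarged, and a telescoping sum proves the corrected bound for those members. Neither bound explains why coupling the local classifiers helps in practice. An explanation would have to compare the empirical errors that different regularizers can attain at equal complexity, which we leave open.
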